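# Azadkia–Chatterjee's correlation coefficient sees the curvature of manifold data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Han and Huang showed that, for data on a manifold, the null limit law of Azadkia and Chatterjee's correlation coefficient depends on the manifold only through its dimension $m$. This paper determines where the shape of the manifold first matters. For uniform data on a generic closed manifold, the local power is free of the shape exactly when $m\le 15$. The null law of the $K$-neighbor coefficient is free of it exactly when $K=o(n^{8/(m+8)})$. Past either threshold, the Laplacian of an extrinsic curvature invariant enters the limit. For general smooth designs the critical values are $m=8\ell$ and $K\asymp n^{4\ell/(m+4\ell)}$, where $\ell$ is read off from the masses of small balls, and every $\ell$ occurs.

## 1 Introduction

Let $(X_1,Y_1),\dots,(X_n,Y_n)$ be independent copies of $(X,Y)\in\mathbb R^d\times\mathbb R$, and let $R_i$ be the rank of $Y_i$. Write $i\to j$ if $X_j$ is one of the $K$ Euclidean nearest neighbors (NNs) of $X_i$, with ties broken lexicographically, and put $w_{ij}=\mathbf 1\{i\to j\}/K$. We study

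$$
\xi_{n,K}:=\frac{6}{n^2-1}\sum_{i,j}w_{ij}\min\{R_i,R_j\}-\frac{2n+1}{n-1}.
$$

The case $\xi_n:=\xi_{n,1}$ is the coefficient of Azadkia and Chatterjee (2021). It estimates the dependence measure $\xi(X,Y)$ of Dette, Siburg and Stoimenov (2013).

Suppose that $X$ has a density on an $m$-dimensional smooth manifold and is independent of the continuous variable $Y$. Han and Huang (2024) proved that

$$
\sqrt n\,\xi_n\Rightarrow N(0,v_m),\qquad v_m:=\tfrac25+\tfrac25\mathfrak q_m+\tfrac45\mathfrak o_m .
$$

Here $\mathfrak q_m$ and $\mathfrak o_m$ are the limits of $n^{-1}\mathrm E\#\{(i,j):i\to j,\ j\to i\}$ and $n^{-1}\mathrm E\#\{(i,j,k)\text{ distinct}:i\to k,\ j\to k\}$. Both depend on $m$ alone.

Their simulations suggest that the shape of the manifold can still matter. In their cosine model with $m=10$, the same latent distribution gives power $0.055$ under a linear embedding and $0.629$ under a curved one. Those two embeddings differ in several respects, including the density that they induce. This raises a question: *can the coefficient detect bending alone, and if so, when?*

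**Assumption 1.1.** $\mathcal M\subset\mathbb R^d$ is a compact, connected, embedded $C^\infty$ manifold of dimension $m\geq1$ without boundary. The law of $X$ is $\mu=f\,\mathrm{dvol}$, where $f$ is smooth and positive.

**Assumption 1.2.** $F_Y$ is continuous. With $U=F_Y(Y)$, the pair $(X,U)$ has density $1+\theta_ng(x,u)$ with respect to $\mu\otimes\mathrm{Unif}[0,1]$, and $\theta_n\to0$. The function $g\not\equiv0$ is fixed and continuous, with $\int g(x,u)\,\mathrm du=0$ and $\int g(x,u)\,\mathrm d\mu(x)=0$.

Independence is the case $\theta_n=0$. Let $B(x,r)$ be the open Euclidean ball, and let $V_m$ be the volume of the unit ball in $\mathbb R^m$. By Lemma 2.1 below, there is an asymptotic expansion

$$
\mu(B(x,r))\sim V_mr^m\{a_0(x)+a_1(x)r^2+a_2(x)r^4+\cdots\},\qquad a_0=f .
$$

Define the *order* of $\mu$ as

$$
\ell:=1+\min\{j\ge0: a_j\text{ is not constant}\}\in\{1,2,\dots,\infty\}.
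$$

For $\ell<\infty$, set

$$
\mathfrak h:=-\frac1{2mf}\operatorname{div}\big(f^{-2\ell/m}\nabla a_{\ell-1}\big),\qquad
\tau_n:=\frac{\Gamma(K+1+2\ell/m)}{\Gamma(K+1)\,(nV_m)^{2\ell/m}}\asymp\Big(\frac Kn\Big)^{2\ell/m}.
$$

All differential operators are those of $\mathcal M$. For $\ell=\infty$, set $\mathfrak h=0$ and $\tau_n=0$.

**Assumption 1.3.** Either $K=1$ for all $n$, or $K\to\infty$ and $K/n\to0$. If $\ell=\infty$, then also $K\le n^{1-\epsilon}$ for some $\epsilon>0$.

Our main result covers the null hypothesis and local alternatives together.

**Theorem 1.1** (Limit law of $\xi_{n,K}$ on a closed manifold). *Under Assumptions 1.1–1.3,*

$$
\xi_{n,K}=\sigma_nZ_n+\theta_n\tau_n\{\Lambda+o(1)\}+\theta_n^2\{\Xi+o_{\mathrm P}(1)\},\qquad Z_n\Rightarrow N(0,1),
$$

*where, with $\phi(u):=1-3(1-u)^2$,*

$$
\sigma_n^2:=\frac{v}{nK}+\frac{4\tau_n^2}{5n}\int\mathfrak h^2\,\mathrm d\mu,\qquad
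\Lambda:=\iint\mathfrak h(x)\phi(u)g(x,u)\,\mathrm du\,\mathrm d\mu(x),
$$

$$
\Xi:=6\iint\Big(\int_t^1g(x,u)\,\mathrm du\Big)^2\mathrm dt\,\mathrm d\mu(x)>0 .
$$

*The constant $v$ equals $v_m$ if $K=1$ and $\frac45(1+\mathfrak s_m)$ if $K\to\infty$. Here*

$$
\mathfrak s_m:=\frac1{V_m}\int_{\mathbb R^m}\Big(\mathbf 1\{\|x\|<1\}-\nu\{\omega:\|x-\omega\|<1\}\Big)^2\mathrm dx,
$$

*and $\nu$ is the uniform probability measure on the unit sphere of $\mathbb R^m$.*

The quantity $\theta_n^2\Xi$ is exactly $\xi(X,Y)$. The geometry enters through $\mathfrak h$, once in the mean and once in the variance. The next two corollaries say when each contribution matters. Let $\Phi$ be the standard normal distribution function and $z_\alpha=\Phi^{-1}(1-\alpha)$.

**Corollary 1.1** (Local power of $\xi_n$). *Let $K=1$, and reject independence when $\sqrt n\,\xi_n>z_\alpha\sqrt{v_m}$. In each of the following cases, with $c\in\mathbb R$, the power tends to $\Phi(\eta/\sqrt{v_m}-z_\alpha)$.*

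*(a) If $m<8\ell$ and $n^{1/4}\theta_n\to c$, then $\eta=c^2\Xi$.*

*(b) If $m=8\ell$ and $n^{1/4}\theta_n\to c$, then $\eta=c^2\Xi+c\,\Gamma(9/4)V_m^{-1/4}\Lambda$.*

*(c) If $m>8\ell$ and $n^{1/2-2\ell/m}\theta_n\to c$, then $\eta=c\,\Gamma(2+2\ell/m)V_m^{-2\ell/m}\Lambda$.*

*Moreover, suppose that $m>8\ell$ and $n^{-1/2+2\ell/m}\ll|\theta_n|\ll n^{-2\ell/m}$. Then the power tends to $1$ if $\theta_n\Lambda>0$, and to $0$ if $\theta_n\Lambda<0$.*

**Corollary 1.2** (Many neighbors). *Let $K\to\infty$, $K/n\to0$ and $\ell<\infty$.*

*(a) Under independence, $\sqrt{nK}\,\xi_{n,K}\Rightarrow N\big(0,\frac45(1+\mathfrak s_m)\big)$ if and only if $K=o(n^{4\ell/(m+4\ell)})$.*

*(b) If $K\gg n^{4\ell/(m+4\ell)}$ and $\sqrt n\,\theta_n\to c\in\mathbb R$, then*

$$
\sqrt n\,\xi_{n,K}/\tau_n\Rightarrow N\Big(c\Lambda,\ \frac45\int\mathfrak h^2\,\mathrm d\mu\Big).
$$

To identify the order, let $\mathrm{II}$ be the second fundamental form of $\mathcal M$, let $H$ be its trace, and put

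$$
\mathcal Q:=2\|\mathrm{II}\|^2-\|H\|^2 .
$$

**Lemma 1.1.** *Under Assumption 1.1, the following hold.*

*(a) If $\ell<\infty$, then $\int\mathfrak h\,\mathrm d\mu=0$ and $\mathfrak h\not\equiv0$. In particular, $\Lambda\neq0$ for $g(x,u)=\mathfrak h(x)\phi(u)$.*

*(b) $\ell=1$ if and only if $\mu$ is not uniform. If $\mu$ is uniform, then $\ell=2$ if and only if $\mathcal Q$ is not constant, and in that case*

$$
\mathfrak h=-\frac{\mathrm{vol}(\mathcal M)^{4/m}}{16\,m(m+2)}\,\Delta\mathcal Q .
$$

*The embeddings with non-constant $\mathcal Q$ form an open dense set in the $C^\infty$ topology.*

*(c) For every $m$ and every $\ell\in\{2,3,\dots,\infty\}$, the flat torus $(\mathbb R/2\pi\mathbb Z)^m$ has an isometric embedding under which its uniform law has order $\ell$.*

**Table 1.** Where the geometry first appears.

| Design | Order | Critical dimension for the power of $\xi_n$ | Critical $K$ for the null law |
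|---|---|---|---|
| Non-uniform density | $1$ | $8$ | $n^{4/(m+4)}$ |
| Uniform law, generic embedding | $2$ | $16$ | $n^{8/(m+8)}$ |
| Flat tori of Section 1.3 | $\ell$ | $8\ell$ | $n^{4\ell/(m+4\ell)}$ |

For $g=\mathfrak h\phi$ and $c>0$, the standardized shift in Corollary 1.2(b) is $c\|g\|_{L^2}$. This is also the shift of the likelihood ratio statistic. So for uniform data on a generic manifold, the coefficient with many neighbors gives an asymptotically most powerful test against one particular dependence of $Y$ on $\Delta\mathcal Q(X)$.

Both geometric effects come from the normalized in-degrees $d_j:=\sum_iw_{ij}$, and both can be removed.

**Proposition 1.1.** *Under Assumptions 1.1–1.3,*

$$
\xi_{n,K}-\frac1n\sum_{i=1}^n(d_i-1)\,\phi(R_i/n)=\sqrt{\frac{v^\circ}{nK}}\;Z_n^\circ+\theta_n^2\{\Xi+o_{\mathrm P}(1)\},\qquad Z_n^\circ\Rightarrow N(0,1),
$$

*where $v^\circ=\frac25(1+\mathfrak q_m)$ if $K=1$ and $v^\circ=\frac45$ if $K\to\infty$.*

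**Remark 1.1.** Manifolds with boundary, including those in Han and Huang's cosine model, are not covered. Also, when $m>8\ell$, we do not determine the exact detection rate in the exceptional directions with $\Lambda=0$.

### 1.1 Literature review

Theorem 1.1 draws on two lines of work: the distribution theory of graph-based tests, and the local geometry of NN graphs.

In the first line, three groups of results are closest.

1. Shi, Drton and Han (2024) found the null law of $\xi_n$ for Lebesgue densities, and Han and Huang (2024) extended it to manifolds. Lin and Han (2022) proved asymptotic normality under fixed dependence, and Gao, Han and Li (2026) computed the corresponding variance for Lebesgue densities. Deb, Ghosal and Sen (2020) treated more general graphs.
2. For scalar $X$, Auddy, Deb and Nandy (2024) found the detection rate $n^{-1/4}$ of the coefficient of Chatterjee (2021). Lin and Han (2023) improved the rate by using many neighbors. Boundary effects in such tests are studied in the preprint arXiv:2612.22324.
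3. Bhattacharya (2020) discovered that a linear and a quadratic drift compete in the NN two-sample test, producing a transition at dimension eight. Kanekar (2025) allowed the number of neighbors to grow. Gao, Gan and Ghosal (2026) removed a similar transition from a conditional independence test by debiasing.

Theorem 1.1 relates to these as follows.

1. Relative to the first group, it shows exactly how far a limit depending only on $m$ extends, in the number of neighbors and in local power.
2. Relative to the second, it holds in every dimension and identifies an effect that needs no boundary.
3. The case $\ell=1$ of Corollary 1.1 is the counterpart of Bhattacharya's transition, and the competition between the two drifts is his idea. The density term responsible for that transition vanishes identically for uniform data on a closed manifold. The curvature term that replaces it, and the transitions at $16,24,32,\dots$, appear to be new.

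In the second line, Penrose and Yukich (2013) developed first-order limit theory for local functionals on manifolds. Curvature does not appear at that order. Uneven in-degrees are known as *hubness* (Radovanović, Nanopoulos and Ivanović, 2010), and Theorem 1.2 below gives the leading term of the mean hubness for every design of finite order. For $\ell=1$, that term can be anticipated from the limit of the $K$-NN graph Laplacian (Ting, Huang and Jordan, 2010). The appearance of $\mathcal Q$ in the volume of small balls is due to Karp and Pinsky (1989).

The linearization in Section 2.1 is a version of the Hájek representation of Lin and Han (2022). Proposition 1.1 follows the idea of Chen, Chen and Su (2018), who cancel the degree term in two-sample edge counts.

### 1.2 Proof sketch

The proof reduces $\xi_{n,K}$ to a degenerate quadratic term plus $n^{-1}\sum_i(d_i-1)\phi(U_i)$. The main task is therefore to understand the in-degrees. We begin with a standard bound, which goes back to Stone (1977).

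**Lemma 1.2** (Stability of the graph). *Almost surely $\max_id_i\le C$, and replacing one observation changes at most $CK$ edges, where $C$ depends only on $d$. Consequently, for any bounded function $\varphi$ of two observations,*

$$
\operatorname{Var}\sum_{i,j}w_{ij}\varphi(X_i,U_i,X_j,U_j)\le Cn\|\varphi\|_\infty^2 .
$$

*The same bound holds conditionally on $\mathbf X=(X_1,\dots,X_n)$.*

For $x,y\in\mathcal M$, put

$$
\pi_y(x):=\mu\big(B(x,\|x-y\|)\big).
$$

The set $\{x:\pi_y(x)<u\}$ consists of the points that count $y$ among the closest fraction $u$ of the population. We call it a *reverse ball*.

**Lemma 1.3** (Mass of reverse balls). *If $\ell<\infty$, then uniformly in $y$, as $t\downarrow0$,*

$$
\frac{\mu\{x:\pi_y(x)<V_mt^m\}}{V_mt^m}=1+t^{2\ell}\,\mathfrak h(y)+O(t^{2\ell+1}).
$$

*If $\ell=\infty$, the left side is $1+O(t^j)$ for every $j$.*

To prove this, we compare the reverse ball with the ordinary ball around $y$ whose mass is exactly $V_mt^m$. Only the thin region between them has to be expanded, so one second-order calculation handles every $\ell$. Averaging over $t$ then gives the mean in-degree.

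**Theorem 1.2** (Mean in-degree). *Let $K=o(n)$ and $\delta_n(y):=\mathrm E(d_1\mid X_1=y)$. If $\ell<\infty$, then uniformly in $y$,*

$$
\delta_n(y)=1+\tau_n\,\mathfrak h(y)+O\big((K/n)^{(2\ell+1)/m}\big).
$$

*If $\ell=\infty$, then $\delta_n(y)=1+O((K/n)^j)$ for every $j$.*

The variance of $\xi_{n,K}$ also involves the fluctuations of the graph. Let $\hat q_n$ be the fraction of the $nK$ edges whose reversal is also an edge, and let $\hat o_n:=n^{-1}\sum_i(d_i-1)^2$.

**Lemma 1.4** (Pairs and triples). *Suppose Assumptions 1.1 and 1.3 hold. If $K=1$, then $(\hat q_n,\hat o_n)\to(\mathfrak q_m,\mathfrak o_m)$ in probability. If $K\to\infty$, then $\hat q_n\to1$ in probability and*

$$
\hat o_n=\frac{\mathfrak s_m}K+\tau_n^2\int\mathfrak h^2\,\mathrm d\mu+o_{\mathrm P}(K^{-1}+\tau_n^2).
$$

The last ingredient controls the replacement of ranks by the variables $U_i$.

**Lemma 1.5** (Rank remainder). *Let $\psi$ be bounded and measurable on $[0,1]^3$. Suppose that $\int\psi(u,u',t)\,\mathrm dt=0$ for all $u,u'$, and that $\iint\psi(u,u',t)\,\mathrm du\,\mathrm du'=0$ for all $t$. Then, under Assumptions 1.1 and 1.2,*

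$$
\frac1{n^2}\sum_{i,j,k}w_{ij}\,\psi(U_i,U_j,U_k)=O_{\mathrm P}\big(n^{-1}+|\theta_n|n^{-1/2}\big).
$$

### 1.3 An example

Fix an integer $\ell\ge2$, and let

$$
e(s)=\big(1,\cos s,\sin s,\dots,\cos(\ell+1)s,\sin(\ell+1)s\big)^\top .
$$

The function $\{1-\cos(s-s')\}^\ell\cos(s+s')$ is a symmetric trigonometric polynomial of degree at most $\ell+1$ in each variable. It therefore equals $e(s)^\top Pe(s')$ for a symmetric matrix $P$. With $c_\ell=(\sum_{j=1}^{\ell+1}j^2)^{-1}$ and $|\varepsilon|$ small, define

$$
\Psi_\varepsilon(z)=\big((c_\ell I+\varepsilon P)^{1/2}e(z_1),\ \cos z_2,\sin z_2,\ \dots,\ \cos z_m,\sin z_m\big).
$$

Section 3.2 shows that $\Psi_\varepsilon$ embeds the flat torus isometrically. For $\varepsilon=0$, the uniform law has infinite order. For $\varepsilon\neq0$, it has order $\ell$, and $\mathfrak h$ is a positive multiple of $\varepsilon\cos 2z_1$.

Now take $\ell=2$, $\theta_n=n^{-1/4}$ and $g(z,u)=(2u-1)\cos2z_1$. Since $\int_0^1\phi(u)(2u-1)\,\mathrm du=1/2$, the constant $\Lambda$ has the sign of $\varepsilon$. Changing $\varepsilon$ affects neither the latent distribution, nor any geodesic distance, nor the null limit of $\xi_n$.

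By Corollary 1.1, the limiting power is the same for all small $\varepsilon$ when $m\le15$. When $m\ge17$, it equals $1$ for $\varepsilon>0$, equals $0$ for $\varepsilon<0$, and lies strictly between $\alpha$ and $1$ for $\varepsilon=0$.

## 2 Proofs

Constants $c,C>0$ may depend on $\mathcal M$, $f$ and $g$, but not on $n$, $K$ or the base point. We repeatedly use the Efron–Stein inequality $\operatorname{Var}F\le\frac12\sum_a\mathrm E(F-F^{(a)})^2$, where $F$ is a function of independent variables and $F^{(a)}$ is obtained by resampling the $a$-th one.

### 2.1 Proof of Theorem 1.1

Write $\theta=\theta_n$ and $\varrho_n=n^{-1}+|\theta|n^{-1/2}$. We have $n\sigma_n\ge c\sqrt{n/K}\to\infty$ and $|\theta|n^{-1/2}\le(\theta^2+\sigma_n)/\sqrt{n\sigma_n}$. Hence

$$
\varrho_n=o(\sigma_n+\theta^2). \tag{2.1}
$$

*Step 1: linearization.* Let $e_t(u)=\mathbf 1\{u>t\}-(1-t)$, and put

$$
\kappa(u,u'):=6\int_0^1e_t(u)e_t(u')\,\mathrm dt=6\min\{u,u'\}-2-\phi(u)-\phi(u').
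$$

Direct integration gives $\int\phi=0$, $\int\phi^2=4/5$, $\int\kappa(u,u')\,\mathrm du'=0$ and $\iint\kappa^2=2/5$.

We have $\min\{R_i,R_j\}=\sum_k\mathbf 1\{U_k\le\min(U_i,U_j)\}$. Apply Lemma 1.5 to

$$
\psi(u,u',t)=\mathbf 1\{t\le\min(u,u')\}-\min(u,u')-(1-t)^2+\tfrac13 .
$$

Since $\sum_jw_{ij}=1$, this yields

$$
\xi_{n,K}=\frac{T}{n}+O_{\mathrm P}(\varrho_n),\qquad T:=\sum_{i,j}w_{ij}\big\{\phi(U_j)-\phi(U_i)+\kappa(U_i,U_j)\big\}. \tag{2.2}
$$

*Step 2: coupling with the null.* Put $U_i^0=U_i+\theta\int_0^{U_i}g(X_i,u)\,\mathrm du$, the conditional probability transform of $U_i$. The $U_i^0$ are independent, uniform and independent of $\mathbf X$, and $|U_i^0-U_i|\le C|\theta|$.

Let $T^0$ be $T$ computed from the $U_i^0$, so that $\mathrm ET^0=0$. The functions $\phi$ and $\kappa$ are Lipschitz, so Lemma 1.2 gives $\operatorname{Var}(T-T^0)\le Cn\theta^2$. Therefore

$$
T/n=T^0/n+\mathrm ET/n+O_{\mathrm P}(\varrho_n). \tag{2.3}
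$$

*Step 3: the mean.* Write $\bar g(x,t)=\int_t^1g(x,u)\,\mathrm du$, so that $\mathrm E\{e_t(U_i)\mid\mathbf X\}=\theta\bar g(X_i,t)$. Conditioning on $\mathbf X$ gives

$$
\frac{\mathrm ET}n=\theta\iint\{\delta_n(x)-1\}\phi(u)g(x,u)\,\mathrm du\,\mathrm d\mu(x)+6\theta^2\,\mathrm E\sum_jw_{1j}\int_0^1\bar g(X_1,t)\bar g(X_j,t)\,\mathrm dt .
$$

Theorem 1.2 handles the first term. For the second, $\bar g$ is uniformly continuous, and the $K$-th NN distance tends to zero in probability because $K/n\to0$. Thus

$$
\mathrm ET/n=\theta\tau_n\{\Lambda+o(1)\}+\theta^2\{\Xi+o(1)\}+O(n^{-1}). \tag{2.4}
$$

*Step 4: the normal limit.* Condition on $\mathbf X$, and put $\bar w_{ij}=w_{ij}+w_{ji}$. The row sums of this symmetric matrix are bounded by Lemma 1.2. We have $T^0=\sum_jM_j$, where

$$
M_j=(d_j-1)\phi(U_j^0)+\sum_{i<j}\bar w_{ij}\,\kappa(U_i^0,U_j^0)
$$

are uniformly bounded martingale differences. By orthogonality,

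$$
s_n^2:=\operatorname{Var}(T^0\mid\mathbf X)=n\Big\{\frac45\,\hat o_n+\frac{2(1+\hat q_n)}{5K}\Big\}\ge\frac{2n}{5K}\to\infty .
$$

Let $L_j$ be the conditional $L^2$ norm of $M_j$ given $U_1^0,\dots,U_{j-1}^0$. Resampling $U_i^0$ changes $L_j$ by at most $C\bar w_{ij}$. It therefore changes $\sum_jL_j^2$ by at most $C\sum_j\bar w_{ij}(L_j+L_j^{(i)})$. The Efron–Stein and Cauchy–Schwarz inequalities give

$$
\operatorname{Var}\Big(\sum_jL_j^2\Bigm|\mathbf X\Big)\le C\sum_{i,j}\bar w_{ij}\,\mathrm E(L_j^2\mid\mathbf X)\le Cs_n^2 .
$$

Hence $s_n^{-2}\sum_jL_j^2\to1$ in probability, while $\max_j|M_j|/s_n\to0$ uniformly. These two conditions give $T^0/s_n\Rightarrow N(0,1)$ by the martingale central limit theorem (Hall and Heyde, 1980, Corollary 3.1). This holds along every sequence of designs, and so also unconditionally.

By Lemma 1.4 and Lemma 1.1(a), $s_n/(n\sigma_n)\to1$ in probability. Combine this with (2.2)–(2.4). By (2.1), the errors can be absorbed into $Z_n$ and the $o_{\mathrm P}(1)$ term. ∎

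### 2.2 Proof of Lemma 1.3

We use polar coordinates whose radius is the Euclidean distance. Below, $\omega$ is a unit tangent vector at $x$, and $\mathrm d\omega$ is surface measure on the unit tangent sphere, of total mass $mV_m$.

**Lemma 2.1.** *There are $r_0>0$ and smooth functions $s(x,\omega,r)$ and $J(x,\omega,r)$, defined for $|r|\le r_0$, with the following properties. The point $p(x,\omega,r)=\exp_x(s\omega)$ satisfies $\|p-x\|=|r|$. The pairs $(\omega,r)$ with $0<r<r_0$ are coordinates on $\mathcal M\cap B(x,r_0)\setminus\{x\}$, in which $\mathrm{dvol}=Jr^{m-1}\,\mathrm dr\,\mathrm d\omega$. Moreover,*

$$
s=r+O(r^3),\qquad J=1+\Big\{\frac{m+2}{24}\|\mathrm{II}(\omega,\omega)\|^2-\frac16\mathrm{Ric}(\omega,\omega)\Big\}r^2+O(r^3).
$$

*Finally, $\mu(B(x,r))=V_mr^mA(x,r)$ for $0<r<r_0$, where $A$ is smooth, even in $r$, and satisfies $A(x,0)=f(x)$.*

The $a_j$ are the Taylor coefficients of $A$. The argument below uses only that $a_0,\dots,a_{\ell-2}$ are constant. Applying it with arbitrarily large finite $\ell$ therefore covers infinite order as well.

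*Step 1: the radius function.* For small $t$, define $\rho(x)=\rho(x,t)$ by $\rho\,A(x,\rho)^{1/m}=t$. This function is smooth in $(x,t)$ and odd in $t$. For small $t>0$,

$$
\mu(B(x,\rho(x)))=V_mt^m,\qquad \{x:\pi_y(x)<V_mt^m\}=\{x:\|x-y\|<\rho(x)\}. \tag{2.5}
$$

Implicit differentiation gives $\nabla\rho=-\rho\nabla_xA/(mA+\rho\,\partial_rA)$. Also $\nabla_xA(x,r)=r^{2\ell-2}\nabla a_{\ell-1}+O(r^{2\ell})$. It follows that

$$
\rho=tf^{-1/m}+O(t^3),\qquad f\rho\nabla\rho=-\frac{t^{2\ell}}mf^{-2\ell/m}\nabla a_{\ell-1}+O(t^{2\ell+2}). \tag{2.6}
$$

These are Taylor expansions in $t$ of smooth functions on a compact manifold, so they may be differentiated in $x$. In particular, the first three spatial derivatives of $\rho$ are $O(\lambda)$, where $\lambda:=t^{2\ell-1}\le t$.

*Step 2: the boundary of the reverse ball.* Fix $y$ and $\omega$. From now on, $\rho$, $f$ and their derivatives are evaluated at $y$ unless an argument is shown. Put $b_1=\langle\nabla\rho,\omega\rangle$ and $b_2=\nabla^2\rho(\omega,\omega)$. By Lemma 2.1,

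$$
\rho(p(y,\omega,r))=\rho+b_1r+\tfrac12b_2r^2+O(\lambda r^3),
$$

and the $r$-derivative of the left side is $O(\lambda)$. For small $t$, the reverse ball therefore meets this ray in an interval $[0,r_*)$, where $r_*$ is the unique solution of $r_*=\rho(p(y,\omega,r_*))$.

This equation first gives $r_*-\rho=O(\lambda t)$. Substituting back twice, and using $\lambda\le t$, gives

$$
r_*-\rho=\rho b_1+\rho b_1^2+\tfrac12\rho^2b_2+O(\lambda t^3).
$$

*Step 3: the difference of masses.* The radial density $\Omega(r)=f(p)Jr^{m-1}$ satisfies

$$
\Omega(\rho)=\rho^{m-1}\{f+\rho\langle\nabla f,\omega\rangle+O(t^2)\},\qquad \Omega'(r)=(m-1)f\rho^{m-2}+O(t^{m-1}),
$$

the second for $r$ between $\rho$ and $r_*$. Hence

$$
\int_\rho^{r_*}\Omega(r)\,\mathrm dr=\rho^m\Big\{fb_1+\frac{m+1}2fb_1^2+\frac12f\rho b_2+\rho b_1\langle\nabla f,\omega\rangle+O(\lambda t^2)\Big\}.
$$

Integrate over $\omega$, using $\int\omega\,\mathrm d\omega=0$ and $\int\omega\omega^\top\mathrm d\omega=V_mI$. By (2.5), the mass of the reverse ball minus $V_mt^m$ equals

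$$
V_m\rho^m\Big\{\frac{m+1}2f\|\nabla\rho\|^2+\frac12f\rho\Delta\rho+\rho\langle\nabla\rho,\nabla f\rangle+O(t^{2\ell+1})\Big\}.
$$

The three explicit terms in braces sum to

$$
\tfrac12\operatorname{div}(f\rho\nabla\rho)+\tfrac12\langle\nabla\rho,\ mf\nabla\rho+\rho\nabla f\rangle .
$$

By (2.6), the first summand is $t^{2\ell}f\mathfrak h+O(t^{2\ell+2})$. Also by (2.6), $mf\nabla\rho+\rho\nabla f=O(t^3)$, so the second summand is $O(t^{2\ell+2})$. Since $f\rho^m=t^m\{1+O(t^2)\}$, the lemma follows. ∎

### 2.3 Proof of Theorem 1.2

Fix a small $u_0>0$, and condition on $X_1=y$ and $X_2=x$. The edge $2\to1$ requires that fewer than $K$ of the other $n-2$ points lie in $B(x,\|x-y\|)$. If $\pi_y(x)<u_0$, this is also almost surely sufficient, because small spheres have mass zero by Lemma 2.1. The event has probability $\mathrm P\{\beta>\pi_y(x)\}$, where $\beta\sim\mathrm{Beta}(K,n-1-K)$.

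Since $K=o(n)$, we have $\mathrm P(\beta\ge u_0)=O(e^{-cn})$. Also $\mathrm E\beta=K/(n-1)$, and the size-biased version of $\beta$ is $\beta'\sim\mathrm{Beta}(K+1,n-1-K)$. Integrating over $x$ gives

$$
\delta_n(y)=\frac{n-1}K\,\mathrm E\big[\mu\{\pi_y<\beta\};\ \beta<u_0\big]+O(e^{-cn})
=\mathrm E\Big[\frac{\mu\{\pi_y<\beta'\}}{\beta'};\ \beta'<u_0\Big]+O(e^{-cn}).
$$

Apply Lemma 1.3 with $t=(\beta'/V_m)^{1/m}$. For fixed $a>0$,

$$
\mathrm E(\beta')^a=\frac{\Gamma(K+1+a)\,\Gamma(n)}{\Gamma(K+1)\,\Gamma(n+a)}=\frac{\Gamma(K+1+a)}{\Gamma(K+1)\,n^a}\{1+O(n^{-1})\}\asymp(K/n)^a .
$$

Taking $a=2\ell/m$ for the main term and $a=(2\ell+1)/m$ for the error proves the claim for finite $\ell$. Taking $a$ arbitrarily large proves it for $\ell=\infty$. ∎

### 2.4 Proof of Lemma 1.4

For $K=1$, we have $n\hat o_n=\sum_id_i(d_i-1)$, because $\sum_id_i=n$. The convergence of $\mathrm E\hat q_n$ and $\mathrm E\hat o_n$ is then Lemmas 1.4 and 1.5 of Han and Huang (2024), recalled in Section 1. Both variances are $O(1/n)$ by Lemma 1.2 and the Efron–Stein inequality.

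Now let $K\to\infty$. Condition on $X_1=y$, and define $\rho_n$ by $\mu(B(y,\rho_n))=K/n$.

*Step 1: reciprocated edges.* Fix $0<a<1$. If $\|X_2-y\|<a\rho_n$, then both balls of radius $\|X_2-y\|$, centered at $y$ and at $X_2$, have mass at most $\{a^m+o(1)\}K/n$. So $1\to2$ and $2\to1$ both hold with probability tending to one, uniformly. This region for $X_2$ has mass $\{a^m+o(1)\}K/n$, and hence $\liminf\mathrm E\hat q_n\ge a^m$. Letting $a\uparrow1$ and using $\hat q_n\le1$ gives $\hat q_n\to1$ in probability.

*Step 2: moments of the in-degree.* Put $\zeta(x)=\{n\pi_y(x)-K\}/\sqrt K$, and write $Kd_1=S+\mathcal E$, where

$$
S=\sum_{j\ge2}\mathbf 1\{\zeta(X_j)\le0\},\qquad \mathcal E=\sum_{j\ge2}\epsilon_j,\qquad \epsilon_j=\mathbf 1\{j\to1\}-\mathbf 1\{\zeta(X_j)\le0\}.
$$

For $x=p(y,\omega,r)$, we have $\pi_y(x)=V_mr^mA(x,r)$. Its derivative along the ray is $mV_mf(y)r^{m-1}\{1+O(r)\}$. So $(\zeta,\omega)$ are coordinates in a fixed punctured neighborhood of $y$, and there

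$$
n\,\mathrm d\mu=\{1+O(r)\}\sqrt K\,\mathrm d\zeta\,\mathrm d\nu(\omega). \tag{2.7}
$$

Outside that neighborhood, $\zeta\ge c\sqrt n$.

Condition on $X_j=x$ and on any fixed number of further points. Up to $O(1)$, the number of sample points in $B(x,\|x-y\|)$ is binomial with mean $K+\zeta(x)\sqrt K+O(1)$. Bernstein's inequality therefore gives

$$
\mathrm P(\epsilon_j\ne0\mid\text{these points})\le Ce^{-c|\zeta(x)|}. \tag{2.8}
$$

Expand the $k$-th power of $\sum_j|\epsilon_j|$. Hölder's inequality, (2.7) and (2.8) give

$$
\mathrm E|\mathcal E|^k\le C_k\sum_{i=1}^k\Big(n\int e^{-c|\zeta|/k}\,\mathrm d\mu\Big)^i=O(K^{k/2}).
$$

The variable $S$ is binomial with mean $K\{1+o(1)\}$. Thus, for every fixed $k$ and uniformly in $y$,

$$
\|d_1-\delta_n(y)\|_{L^k}=O(K^{-1/2}). \tag{2.9}
$$

*Step 3: variance of the in-degree.* Rescale normal coordinates at $y$ by $1/\rho_n$. The measure $(n/K)\mu$ then converges locally to Lebesgue measure divided by $V_m$. The set $\{\zeta\le0\}$ converges to the unit ball centered at $0$. If $x$ has fixed coordinates $(\zeta,\omega)$, then $\mathcal M\cap B(x,\|x-y\|)$ converges to the unit ball centered at $\omega$.

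Let $(G_x)_{x\in\mathbb R^m}$ be a centered Gaussian field with

$$
\operatorname{Cov}(G_x,G_{x'})=\mathrm{vol}\{B(x,1)\cap B(x',1)\}/V_m .
$$

Give $X_2$ and $X_3$ the fixed coordinates $(\zeta,\omega)$ and $(\zeta',\omega')$. The multivariate central limit theorem for the three counts shows that

$$
\Big(\frac{S-\mathrm ES}{\sqrt K},\ \epsilon_2,\ \epsilon_3\Big)\Rightarrow\big(G_0,\ \chi(\zeta,G_\omega),\ \chi(\zeta',G_{\omega'})\big),
$$

where $\chi(\zeta,a):=\mathbf 1\{\zeta<-a\}-\mathbf 1\{\zeta\le0\}$. Note that $\int\chi(\zeta,a)\,\mathrm d\zeta=-a$.

Now integrate over the coordinates using (2.7). The bound (2.8) and the Cauchy–Schwarz inequality justify dominated convergence. The diagonal terms in $\mathrm E\mathcal E^2$ contribute only $O(\sqrt K)$. With $\bar G=\int G_\omega\,\mathrm d\nu(\omega)$, we obtain

$$
\frac{\mathrm E\mathcal E}{\sqrt K}\to0,\qquad \frac{\mathrm E\mathcal E^2}K\to\mathrm E\bar G^2,\qquad \frac{\operatorname{Cov}(S,\mathcal E)}K\to-\mathrm E(G_0\bar G),\qquad\frac{\operatorname{Var}S}{K}\to\mathrm EG_0^2 .
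$$

Therefore $K\operatorname{Var}(d_1\mid X_1=y)\to\mathrm E(G_0-\bar G)^2=\mathfrak s_m$. Integrate over $y$, using (2.9) and Theorem 1.2, to get

$$
\mathrm E\hat o_n=\frac{\mathfrak s_m}K+\tau_n^2\int\mathfrak h^2\,\mathrm d\mu+o(K^{-1}+\tau_n^2).
$$

*Step 4: concentration.* Put $W_i=(d_i-1)^2/(K^{-1}+\tau_n^2)$. These variables are exchangeable, and they are bounded in $L^4$ by (2.9) and Theorem 1.2. It suffices to show that $\operatorname{Cov}(W_1,W_2)\to0$.

By (2.7) and (2.8), the expected number of edges $j\to1$ with $\pi_{X_1}(X_j)>2K/n$ tends to zero. So, with probability tending to one, $W_1$ agrees with a function of $X_1$ and the sample in $B(X_1,C(K/n)^{1/m})$. The same holds for $W_2$.

Given distinct values of $X_1$ and $X_2$, these two balls are eventually disjoint, and their total mass is $O(K/n)$. The total variation distance between $\mathrm{Bin}(N,p)$ and $\mathrm{Poisson}(Np)$ is at most $p$ (Barbour and Hall, 1984). Hence the remaining points in the two balls are within distance $o(1)$ of two independent Poisson processes.

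Integrating over $X_1$ and $X_2$, the law of $(W_1,W_2)$ is within total variation distance $o(1)$ of a product law. Together with the $L^4$ bound, this gives $\operatorname{Cov}(W_1,W_2)\to0$. ∎

## 3 Proofs of the remaining results

### 3.1 Proof of Lemma 2.1

Let $\gamma(s)=\exp_x(s\omega)$. The signed chord length $r=s\,\|\int_0^1\gamma'(sa)\,\mathrm da\|$ is smooth in $(x,\omega,s)$ for small $|s|$. Since $\|\gamma'\|=1$ and $\gamma''(0)=\mathrm{II}(\omega,\omega)$,

$$
r=s-\tfrac1{24}\|\mathrm{II}(\omega,\omega)\|^2s^3+O(s^4).
$$

Invert this relation to define $s(x,\omega,r)$. Because $\mathcal M$ is compact and embedded, a sufficiently small Euclidean ball around $x$ meets $\mathcal M$ only within this coordinate patch, uniformly in $x$.

The volume density in normal coordinates is $\vartheta=1-\frac16\mathrm{Ric}(\omega,\omega)s^2+O(s^3)$. Thus $J=\vartheta\,(s/r)^{m-1}\partial_rs$ has the stated expansion. Finally,

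$$
A(x,r)=m\int_0^1\!\!\int f(p(x,\omega,ar))\,J(x,\omega,ar)\,\mathrm d\nu(\omega)\,a^{m-1}\,\mathrm da .
$$

This function is smooth. It is even in $r$ because $p$ and $J$ are invariant under $(\omega,r)\mapsto(-\omega,-r)$. ∎

### 3.2 Proof of Lemma 1.1

(a) The divergence theorem gives $\int\mathfrak h\,\mathrm d\mu=0$. Since $\mathcal M$ is connected and $a_{\ell-1}$ is not constant, it also gives

$$
\int a_{\ell-1}\,\mathfrak h\,\mathrm d\mu=\frac1{2m}\int f^{-2\ell/m}\|\nabla a_{\ell-1}\|^2\,\mathrm{dvol}>0 .
$$

(b) The first claim follows from $a_0=f$. The fourth moments of $\nu$ and the Gauss equation give

$$
\int\|\mathrm{II}(\omega,\omega)\|^2\,\mathrm d\nu=\frac{\|H\|^2+2\|\mathrm{II}\|^2}{m(m+2)},\qquad
\int\mathrm{Ric}(\omega,\omega)\,\mathrm d\nu=\frac{\|H\|^2-\|\mathrm{II}\|^2}m .
$$

For constant $f$, Lemma 2.1 now gives the Karp–Pinsky formula $a_1=f\mathcal Q/\{8(m+2)\}$. The criterion for $\ell=2$ and the expression for $\mathfrak h$ follow.

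Non-constancy of $\mathcal Q$ is an open condition, since $\mathcal Q$ depends continuously on the 2-jet of the embedding. For density, suppose that $\mathcal Q$ is constant. Write $\mathcal M$ near a point $x_0$ as a graph over its tangent space, with orthonormal coordinates $z$. Add $\varepsilon z_1^2/2$ times a unit normal vector, multiplied by a cutoff equal to one near $x_0$.

This changes $\mathcal Q(x_0)$ by $\varepsilon^2+b\varepsilon$ for some constant $b$, and leaves $\mathcal Q$ unchanged outside the support of the cutoff. So $\mathcal Q$ is non-constant for all small $\varepsilon\ne0$.

(c) Use the map $\Psi_\varepsilon$ of Section 1.3. It is an embedding for small $|\varepsilon|$, because $c_\ell I+\varepsilon P$ is invertible. By the definition of $P$,

$$
\begin{aligned}
\|\Psi_\varepsilon(z+h)-\Psi_\varepsilon(z)\|^2
&=D(h)-2\varepsilon(1-\cos h_1)^\ell\cos(2z_1+h_1)\\
&=D(h)-2^{1-\ell}\varepsilon h_1^{2\ell}\cos2z_1+O(\|h\|^{2\ell+1}),
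\end{aligned}
$$

where

$$
D(h)=2c_\ell\sum_{j=1}^{\ell+1}(1-\cos jh_1)+2\sum_{i=2}^m(1-\cos h_i)=\|h\|^2+O(\|h\|^4).
$$

Since $\ell\ge2$, the embedding is isometric. For $\varepsilon=0$, the masses of balls do not depend on their centers, so the order is infinite.

For general $\varepsilon$, inverting the chord length gives

$$
s(z,\omega,r)=s_0(\omega,r)+2^{-\ell}\varepsilon\,\omega_1^{2\ell}r^{2\ell-1}\cos2z_1+O(r^{2\ell}),
$$

where $s_0$ corresponds to $\varepsilon=0$. On a flat torus, $A=f\int(s/r)^m\,\mathrm d\nu$. Hence $a_0,\dots,a_{\ell-2}$ are constant, and

$$
a_{\ell-1}(z)=\text{const}+mf\,2^{-\ell}\Big(\int\omega_1^{2\ell}\,\mathrm d\nu\Big)\varepsilon\cos2z_1 .
$$

For $\varepsilon\ne0$, the order is therefore $\ell$, and $\mathfrak h$ is a positive multiple of $\varepsilon\cos2z_1$. ∎

### 3.3 Proof of Lemma 1.2

The sample points are almost surely distinct. Cover $\mathbb R^d$ by finitely many cones with apex $X_i$ and angular diameter less than $\pi/3$. Among the points of one cone that send an edge to $i$, take the one farthest from $X_i$. All the others are strictly closer to it than $X_i$ is. So the cone contains at most $K$ such points, and $d_i\le C$.

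Replacing $X_a$ affects the edges incident to $a$. It also affects at most one further edge for each vertex that points to $a$ before or after the replacement. These edges have total weight $O(1)$, and the Efron–Stein inequality gives both variance bounds. ∎

### 3.4 Proof of Lemma 1.5

Write $\theta=\theta_n$. The terms with $k\in\{i,j\}$ contribute $O(1/n)$. Let $\mathcal R$ be the normalized sum without them. For fixed $u,u'$,

$$
\sum_{k\ne i,j}\mathrm E\{\psi(u,u',U_k)\mid\mathbf X\}=\theta\int\psi(u,u',t)\sum_kg(X_k,t)\,\mathrm dt+O(1).
$$

Because $g(\cdot,t)$ has mean zero under $\mu$, we have $\mathrm E\int|\sum_kg(X_k,t)|\,\mathrm dt=O(\sqrt n)$. Hence $\mathrm E(\mathcal R\mid\mathbf X)=O_{\mathrm P}(n^{-1}+|\theta|n^{-1/2})$.

Next, condition on $\mathbf X$. The part of $n^2\mathcal R$ that involves $U_a$ is

$$
\sum_{(i,j):\,a\in\{i,j\}}w_{ij}\sum_{k\ne i,j}\psi(U_i,U_j,U_k)+\sum_{i,j\ne a}w_{ij}\,\psi(U_i,U_j,U_a).
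$$

In the first term, the weights sum to $O(1)$. Given $U_i$ and $U_j$, each inner sum has mean $O(n|\theta|)$ and variance $O(n)$.

Given $U_a$, the second term has mean $O(n|\theta|)$ by the second condition on $\psi$. It has variance $O(n)$ by the bounded-difference argument of Lemma 1.2.

The display thus has second moment $O(n+n^2\theta^2)$. The Efron–Stein inequality gives $\operatorname{Var}(\mathcal R\mid\mathbf X)=O(n^{-2}+\theta^2/n)$, which completes the proof. ∎

### 3.5 Proofs of Corollaries 1.1 and 1.2

For $K=1$, we have $n\sigma_n^2\to v_m$ and $\tau_n=\Gamma(2+2\ell/m)(nV_m)^{-2\ell/m}$. Substitution in Theorem 1.1 gives parts (a)–(c) of Corollary 1.1. In the last range stated there, $|\theta_n|\tau_n$ dominates both $\sigma_n$ and $\theta_n^2$. So $\sqrt n\,\xi_n$ diverges in probability, with the sign of $\theta_n\Lambda$.

For Corollary 1.2, note that

$$
nK\sigma_n^2=v+\frac45K\tau_n^2\int\mathfrak h^2\,\mathrm d\mu,\qquad K\tau_n^2\asymp K^{1+4\ell/m}\,n^{-4\ell/m}.
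$$

Part (a) follows because $\int\mathfrak h^2\,\mathrm d\mu>0$. In part (b), $K\tau_n^2\to\infty$. Hence the second term of $\sigma_n^2$ dominates, and $\sqrt n\,\theta_n^2/\tau_n\to0$. ∎

### 3.6 Proof of Proposition 1.1

Since $\max_i|R_i/n-U_i|=O_{\mathrm P}(n^{-1/2})$, we have, uniformly in $i$,

$$
\phi(R_i/n)=\phi(U_i)+\frac1n\sum_kb(U_i,U_k)+O_{\mathrm P}(n^{-1}),\qquad b(u,t):=\phi'(u)(\mathbf 1\{t\le u\}-u).
$$

The kernel $\psi(u,u',t)=b(u',t)-b(u,t)$ satisfies the conditions of Lemma 1.5. Together with (2.2), this shows that the corrected statistic equals

$$
\frac1n\sum_{i,j}w_{ij}\,\kappa(U_i,U_j)+O_{\mathrm P}(\varrho_n).
$$

Steps 2–4 of Section 2.1 now apply with the terms involving $\phi$ deleted. The mean is $\theta_n^2\{\Xi+o(1)\}$, and $s_n^2=2n(1+\hat q_n)/(5K)$. Lemma 1.4 identifies $v^\circ$. ∎
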